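# How Long Can Tracking Avoid Cosets? The Exact Rate for Bounded Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact, state-dependent summaries of a running group product are partitions into right cosets, and composable summaries are quotients. We determine how long an approximate, history-dependent model can escape this classification. Our models write one of $m$ symbols per input, and inputs are uniform and i.i.d. on a finite group. For $m\ge10^4$, the law of the output given the product of $t$ inputs is within total variation $\rho_m^{t-1}$ of that of a mixture of exact trackers with at most $m$ cosets, where
$$\rho_m=1-\frac{2}{m+1}\Big(1-\cos\frac{\pi}{m+1}\Big).$$
If the symbols are written in parallel, the subgroups can be taken normal, with error $\rho_m^{t-3}$. A parallel model on the cyclic group of order $m+1$ stays at distance at least $\rho_m^t/2$. Thus $\rho_m$ is exactly the best group-independent rate in both cases. We also determine the optimal sequential accuracy at every length when $m=|G|-1$. For recurrent models on generating alphabets that contain the identity, we prove a slower accuracy bound and match it, up to constants, on cyclic groups of prime order.

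## 1 Introduction

A model that cannot store a group element can still store part of it. Zhang and Li (2026) report that networks trained on running products pass through stages in which they identify only a coset. The subgroups recovered from their standard Transformers are normal, while their recurrent networks also use non-normal ones. They pair these measurements with two algebraic facts. A function of the state that can be updated one input at a time is a right-coset partition. A function that can be combined across segments is a quotient.

As those authors point out, both facts assume an exact summary that depends only on the current state. Without this assumption, a model can accept a small error at each step and retain information that no available coset partition describes. We ask how long such information can last. We find the slowest possible decay over all finite groups and construct a model that attains it.

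1. **The exact rate of approach to cosets.** Under uniform inputs and for $m\ge10^4$, sequential models approach coset solutions and parallel models approach quotient solutions at rate $\rho_m$. One example shows that neither rate can be improved. For every $m\ge2$, the worst-case time scale is $\Theta(m^3)$ (§3).
2. **Optimal accuracy at finite lengths.** Under uniform inputs, we bound accuracy by an explicit formula. Every finite group of order at least three attains it when $m=|G|-1$ (§4).
3. **A slower law for restricted alphabets.** For recurrent models on generating alphabets containing the identity, the time scale can grow with the group. We give matching bounds for prime cyclic groups with fair binary inputs (§5).

## 2 Background and preliminaries

**Running products.** Let $G$ be a finite group with identity $e$ and uniform probability measure $\mu$. The state is $q_t=x_1\cdots x_t$. Inputs are independent with law $\mu$, except in §5. Throughout, $m\ge2$ and $n=m+1$.

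**Models with bounded summaries.** An *$m$-symbol model* writes $s_i\in\{1,\dots,m\}$ at step $i$. Its output is a function of the *record* $\mathbf s=(s_1,\dots,s_t)$. We call the model

- *sequential* if $s_i$ is a function of $x_i$ and $s_1,\dots,s_{i-1}$;
- *parallel* if $s_i$ is a function of $x_i$;
- *recurrent* if $s_i$ is a function of $x_i$ and $s_{i-1}$, and the output uses only $s_t$.

Parallel and recurrent models are therefore sequential. All functions may depend on the position and on a random seed independent of the inputs.

In a parallel model, $x_i$ can stand for the product of a segment of uniform letters, and $s_i$ can depend on that whole segment. The letters before the last are independent of the product, so they can be absorbed into the seed. This covers scans that start from $t$ segment summaries with $m$ values each.

**Distance from coset solutions.** A model's *response* is the law $W(\cdot\mid q)$ of its output given $q_t=q$. An *$H$-response* is any conditional law that depends on $q$ only through $Hq$. A *coset response* is a convex combination of $H$-responses with $[G:H]\le m$. It can be produced with $m$ symbols by drawing $H$, tracking $Hq_i$ exactly, and sampling the output at the end. A *quotient response* uses only normal subgroups. Define
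$$d_{\rm coset}=\min_{W'}\max_{q\in G}\operatorname{TV}\big(W(\cdot\mid q),W'(\cdot\mid q)\big),$$
where $W'$ ranges over coset responses. Define $d_{\rm quot}\ge d_{\rm coset}$ using quotient responses. These distances bound a model's advantage over exact trackers in predicting any property of the state.

## 3 The rate of approach to coset solutions

We first bound the distances without reference to the group.

**Theorem 1 (Approach to cosets and quotients).** *Let $G$ be finite with uniform i.i.d. inputs, and let $t\ge3$. If $m\ge10^4$, then*

*(a) every sequential $m$-symbol model has $d_{\rm coset}\le\rho_m^{\,t-1}$;*

*(b) every parallel $m$-symbol model has $d_{\rm quot}\le\rho_m^{\,t-3}$.*

*For every $m\ge2$, both statements hold with the bound $\big(1-\frac1{500m^3}\big)^{\lfloor(t-1)/2\rfloor}$.*

The exact trackers use no more symbols than the original model. For example, take $A_5$ with $m=20$. The best sequential accuracy tends to $1/3$, the level of the $C_3$-coset stage observed by Zhang and Li. The best parallel accuracy tends to $1/60$, since $A_5$ is simple.

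Because $\rho_m=\exp(-(\pi^2+o(1))/m^3)$, the bound becomes small only after about $m^3$ inputs. Can a model resist for that long?

**Theorem 2 (The rate is attained).** *For every $m\ge2$ and $t\ge1$, there is a parallel $m$-symbol model on $\mathbb Z/n$, with uniform inputs, such that*
$$d_{\rm quot}\ge d_{\rm coset}\ge\tfrac12\rho_m^{\,t}.$$
*There is also a recurrent $m$-symbol model on this group with*
$$d_{\rm coset}\ge\frac12\Big(1-\frac{4m}{n^2}\sin^2\frac\pi n\Big)^{t/2}.$$

The parallel model simply gives the letters $0$ and $1$ the same symbol. For $m\ge10^4$, the two theorems determine both worst-case distances to within a factor $2.01$ at every length $t\ge3$. For recurrent models alone, they place the decay exponent between $(\pi^2+o(1))/m^3$ and $(2\pi^2+o(1))/m^3$.

Some lower bound on $m$ is necessary for the exact rate. On $\mathbb Z/4$, the cells $\{0,1\}$ and $\{2,3\}$ give rate $1/\sqrt2>\rho_2=2/3$.

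**Where the rate comes from.** We represent uncertainty about the state by a random set $S\subseteq G$ whose measure is a martingale. Once $S$ has at most $m$ right translates, it contributes an exact coset response. In the slowest case it has $m+1$ translates. The model must then confuse two of them with probability $2/n$, which moves $\mu(S)$ by $\pm1/n$. This multiplies the mean of $\sin\pi\mu(S)$ by $\rho_m$. Appendix A shows that every other set, in every group, loses this potential at least as quickly. Appendix B proves Theorem 2.

## 4 Accuracy at finite lengths

We next consider the exact accuracy $A_t=\Pr(\hat q_t=q_t)$. Let $h$ be the least order of a subgroup of index at most $m$, so the best coset tracker has accuracy $1/h$. Define
$$U_h(\theta,t)=\frac1h+\frac2h\sum_{j=1}^{h-1}\cos^2\frac{\pi j}{2h}\,\Big(1-4\theta\sin^2\frac{\pi j}{2h}\Big)^t.$$

**Theorem 3 (Finite-length accuracy).** *Let $2\le m<|G|$. Under uniform i.i.d. inputs, every sequential $m$-symbol model satisfies $A_t\le U_h(1/n,t)$. If $m=|G|-1$, a sequential model attains equality at every $t\ge1$.*

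In the equality case, $h$ is the least prime factor of $|G|$. The cost of lacking a single symbol therefore depends only on the order of the group. The proof is in Appendix C.

## 5 Restricted input alphabets

Small alphabets can sustain an advantage for longer. Here we consider recurrent models, since a full record could contain the entire input word.

**Theorem 4 (Generator inputs).** *Let $2\le m<|G|$. Suppose inputs are i.i.d. on a generating set containing $e$, and each letter has probability at least $p$. Put $\nu=\lfloor t/\lceil4m^2/p\rceil\rfloor$. If $\nu\ge1$, every recurrent $m$-symbol model satisfies*
$$A_t\le\frac1h+2\sqrt{\frac\pi\nu}\,\exp\Big(-\frac{\nu}{4h^2}\Big).$$
*Conversely, let $h>m$ be prime and take uniform inputs from $\{0,1\}\subset\mathbb Z/h$. For $t\ge m^2$, a counter modulo $m$ with its best readout satisfies*
$$A_t\ge\frac1h+\frac{c\,m}{\sqrt t}\exp\Big(-\frac{\pi^2t}{m^2h^2}\Big),$$
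*where $c>0$ is absolute.*

For this alphabet, the bounds agree up to constants in the prefactor and the exponent. The exponential time scale is $(mh)^2$, so it has no bound in terms of $m$ alone. The proof is in Appendix C.

## 6 Related work

**Partial state tracking.** Liu et al. (2023) construct parallel simulations of automata, and Li et al. (2025) find scan-like computations in trained models. Zhang and Li (2026) supply the exact classification that we extend. They also prove a group-independent convergence bound for order-blind predictors. Our restriction is on summary size, and our models may use input order freely.

**Streaming and sketching.** Reductions from streaming algorithms to linear sketches give abelian versions of the coset principle (Li et al., 2014; Kallaugher and Price, 2019). The closest is Theorem 4.1 of Hosseini et al. (2018), whose broadcasting model is our sequential model. For a product of $d$ cyclic groups with exponent $E$, they use $t\ge10d\log E$ players and obtain subgroups of index $E^{O(\log m)}$. We treat all finite groups, keep the index at most $m$, and find the optimal group-independent rate for large $m$. Their theorem can apply at much shorter lengths because it allows a larger index.

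**Approximate actions.** Becker and Chapman (2020) show that approximate permutation actions of amenable groups are close to exact actions on slightly larger sets. They prove that extra points are necessary by bypassing one point of a transitive action. Our recurrent example uses the same idea.

**Random sets and anticoncentration.** Our threshold operation is the evolving-set step of Morris and Peres (2005), related to the duality of Diaconis and Fill (1990). Our pairing argument and comparison with a walk follow Kleitman (1970) and Juškevičius and Šemetulskis (2017). The latter prove optimal concentration bounds for independent group elements under assumptions on element orders. Lemma 3 uses the atom argument of Mader (1971), and Lemma 5 uses the averaging argument of Coulhon and Saloff-Coste (1993).

## 7 Conclusion

Under uniform inputs, the classification of exact summaries extends to arbitrary $m$-symbol models, and for $m\ge10^4$ the rate $\rho_m$ cannot be improved. We leave open the exact rate for smaller $m$ and the factor of two in the recurrent exponent. These results concern information bottlenecks with $m<|G|$. They do not explain why training selects coset solutions in networks that have capacity for the full state.

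## A Proof of the convergence bounds

Both distances are convex in the response and cannot increase when the output is processed further. We therefore fix the seed and take the output to be the whole record. At each step, the previous symbols determine a partition of $G$ into *cells* $C_1,\dots,C_m$, some possibly empty.

For $S\subseteq G$, write
$$\phi(S)=\sin\pi\mu(S),\qquad \operatorname{Stab}(S)=\{g:Sg=S\},\qquad \ell_S(g)=\mu(Sg\setminus S)=\tfrac12\mu(Sg\triangle S).$$
The function $\ell_S$ is subadditive, invariant under inversion, and at most $1/2$. Also $|\ell_S-\ell_T|\le\mu(S\triangle T)$.

Put $\rho=\rho_m$, $\gamma=1-\rho\le\pi^2/n^3$, and $r=1/(32m)$. Then
$$\eta:=\frac{1-\cos\pi r}{2}\ge\frac1{500m^2},\qquad\text{and}\qquad\eta\ge2\gamma\ \text{ if }m\ge10^4.\tag{1}$$

### A.1 Representing uncertainty by random sets

An *update* of $S$ is a random pair $(J,S')$ such that, for all $j$ and $y$,
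$$\Pr(J=j,\ y\in S')=\mu\{x\in C_j:y\in Sx\}.$$
Start at $S_0=\{e\}$ and perform successive updates, recording $J$ as the next symbol. Each update may be chosen using the entire history. Induction on $i$ gives
$$\Pr(\text{record}=\mathbf s,\ y\in S_i)=\Pr_{\rm model}(\text{record}=\mathbf s,\ q_i=y).\tag{2}$$
Indeed, both sides evolve by the rule $P(\mathbf s j,y)=\sum_{x\in C_j}\mu(x)P(\mathbf s,yx^{-1})$.

**Three operations.** Write $\mu$ as a sum of nonnegative measures, called *parts*, each supported in one cell. Choose a part with probability equal to its mass. Let $J$ be its cell and $\lambda$ its normalization, and put $F(y)=\lambda\{x:y\in Sx\}$. We use one of the following operations on that part.

- *Translate.* Draw $x\sim\lambda$ and set $S'=Sx$.
- *Uncross.* Draw an exchangeable pair $(x,x')$ with marginal $\lambda$. Set $S'=Sx\cup Sx'$ or $S'=Sx\cap Sx'$ with equal probability.
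- *Threshold.* Draw $\xi$ uniformly from $[0,1]$ and set $S'=\{F>\xi\}$.

Each operation gives $\Pr(y\in S')=F(y)$, so any combination is an update. On each part, $\mathbb E\mu(S')=\mu(S)$, and concavity gives $\mathbb E\phi(S')\le\phi(S)$. Uncrossing changes the measure by $\pm\ell_S(xx'^{-1})$, so in that case
$$\mathbb E\phi(S')=\phi(S)\,\mathbb E\cos\pi\ell_S(xx'^{-1}).\tag{3}$$
Any mass for which we specify no operation is translated.

**Settled sets.** Call $S$ *settled* if $\operatorname{Stab}(S)$ contains a subgroup of index at most $m$. In the parallel case, require that subgroup to be normal. Put $V(S)=0$ if $S$ is settled, and $V(S)=\phi(S)$ otherwise.

**Lemma 1 (From sets to responses).** *For any stopping time $\tau\le t-1$, the relevant distance, $d_{\rm coset}$ or $d_{\rm quot}$, is at most $\frac{|G|}{\pi}\mathbb EV(S_\tau)$.*

*Proof.* Use only translations after $\tau$. The product $v$ of the remaining inputs is uniform given the history through $\tau$. Let $R(\cdot\mid v)$ be the law of the full record given that history and $v$. By (2),
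$$W(\cdot\mid y)=\mathbb E\sum_{a\in G}\mathbf 1_{S_\tau}(a)\,R(\cdot\mid a^{-1}y).$$
A settled set is a union of left cosets $aH$ of an allowed subgroup. The sum over one such coset depends on $y$ only through $Ha^{-1}y$. It is therefore $|H|$ times an $aHa^{-1}$-response.

For an unsettled set, replace its indicator by the constant $\alpha=\mu(S_\tau)$. The sum becomes $|S_\tau|$ times a $G$-response. For every $y$, its change in total variation is at most
$$\tfrac12\sum_a|\mathbf 1_{S_\tau}(a)-\alpha|=|G|\alpha(1-\alpha)\le\frac{|G|}\pi\sin\pi\alpha.$$
The weights of the resulting responses sum to $\mathbb E|S_\tau|=1$. ∎

Since $V(S_0)\le\pi/|G|$, it remains to choose updates that contract $V$.

### A.2 Estimates for a single update

We treat the two cases together using a group element $z$. In the sequential case $z=e$. In the parallel case $z$ is uniform and independent of the partition. It will come from translating at the preceding step. Note that $\ell_{Sz}(g)=\ell_S(zgz^{-1})$.

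**Lemma 2 (Pairing distinct cosets).** *Let $[G:H]=k>m$. For every $0\le\beta\le(k-m+1)/k$, we can uncross parts of total mass $\beta$ using only pairs with $xx'^{-1}\notin H$. In particular, $\beta=2/n$ is allowed.*

*Proof.* Consider a cell of mass $p_j$ divided into classes of mass at most $u\le p_j$. Lay the classes consecutively on $[0,p_j)$ as half-open intervals. With $d=\max(u,p_j/2)$, match each $v\in[0,p_j-d)$ to $v+d$. This pairs distinct classes and uses mass
$$\min\{p_j,\,2(p_j-u)\}.\tag{4}$$
Now take the classes to be right cosets, and put $e_j=(p_j-1/k)_+$. The paired mass in cell $j$ is at least $e_j+\min(e_j,1/k)$. Since $\sum_je_j\ge(k-m)/k\ge1/k$, the total is at least $(k-m+1)/k$. Scaling gives any smaller mass. Finally, $(k-m+1)/k$ increases with $k$ and equals $2/n$ at $k=n$. ∎

**Lemma 3 (Separation of translates).** *Let $T\subseteq G$ and $N=\bigcap_z\operatorname{Stab}(Tz)$, where $z$ ranges over its possible values. Put $k=[G:N]$ and $\kappa=[\operatorname{Stab}(T):N]$. For every $g\notin N$,*
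$$\Pr_z\big(\ell_{Tz}(g)\ge\kappa/k\big)\ge1/\kappa.$$

*Proof.* Let $H=\operatorname{Stab}(T)$. We first show that $\ell_T(g)\ge\mu(H)$ for $g\notin H$, which is the sequential case.

Put $\Gamma=\langle H,g\rangle$ and $f(A)=\ell_A(g)$. The quantity $f(T)$ is the sum of $f(T\cap a\Gamma)$ over left cosets of $\Gamma$, and some intersection is neither empty nor full. As $f$ is invariant under left translation, it suffices to bound $f(A)$ over sets with $\varnothing\ne A\subsetneq\Gamma$ and $AH=A$.

Choose a minimizer of least size, translated to contain $e$. Since $f(\Gamma\setminus A)=f(A)$, we have $|A|\le|\Gamma|/2$. For $u\in A$, the set $A\cap uA$ is nonempty, so $A\cup uA\ne\Gamma$. The cut function $f$ is submodular, giving
$$f(A\cap uA)\le2f(A)-f(A\cup uA)\le f(A).$$
Minimality forces $uA=A$. Thus $A$ is a proper subgroup of $\Gamma$ containing $H$. It omits $g$, so $f(A)=\mu(A)\ge\mu(H)$.

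In the parallel case, $N$ is the normal core of $H$. For $g\notin N$, the conjugacy class of $gN$ has at most $\kappa-1$ elements in $H/N$ and at least one outside it. Hence $zgz^{-1}\notin H$ with probability at least $1/\kappa$. Apply the first part, with $\mu(H)=\kappa/k$. ∎

**Lemma 4 (Thresholding near an invariant set).** *Suppose $TH=T$ and $\delta=\mu(S\triangle T)$. Thresholding a part of mass $w$ supported in $Hb$ gives*
$$\Pr(S'\ne Tb)\le\delta/w,\qquad \mathbb E\phi(S')\le\big(1-3\delta(w-\delta)\big)\phi(S).$$

*Proof.* We may assume $0<\delta<w$. Put $\delta_+=\mu(S\setminus T)$ and $\delta_-=\mu(T\setminus S)$. We have $\lambda\le\mu/w$ and $Tx=Tb$ on its support. Hence $F\le\delta_+/w$ outside $Tb$, and $F\ge1-\delta_-/w$ on $Tb$. This proves the first claim.

It also shows that $S'$ always contains or is contained in $Tb$. Consequently,
$$\mathbb E|\mu(S')-\mu(T)|=\mathbb E\mu(S'\triangle Tb)=\mathbb E_{x\sim\lambda}\mu(Sx\triangle Tx)=\delta.$$
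The first claim and Cauchy–Schwarz give $\mathbb E(\mu(S')-\mu(T))^2\ge\delta w$. Therefore $\operatorname{Var}\mu(S')\ge\delta w-\delta^2$.

For $a,a'\in[0,1]$, concavity gives $\sin\pi(a+s(a'-a))\ge(1-s)\sin\pi a$ for $0\le s\le1$. Taylor's formula with integral remainder then yields
$$\sin\pi a'\le\sin\pi a+\pi(a'-a)\cos\pi a-\tfrac{\pi^2}{3}(a'-a)^2\sin\pi a.$$
Take $a=\mu(S)$ and $a'=\mu(S')$, and average. ∎

### A.3 Sets that can decay slowly

Define the *cell pair* $(x,x')$ by drawing $x$ uniformly from $G$ and then $x'$ uniformly from the cell of $x$. Conditioning on $x'$ shows that, for every $D\subseteq G$,
$$\Pr(xx'^{-1}\in D)\le\sum_j\max_b\mu(C_j\cap Db)\le m\,\mu(D).\tag{5}$$

**Lemma 5 (Fast decay or a nearby subgroup).** *For every $m\ge2$, set $S$, and partition, at least one of the following holds.*

*(i) There are updates of the sets $Sz$ with $\mathbb EV(S')\le(1-\eta)\phi(S)$, averaged over $z$.*

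*(ii) Some $T$ satisfies $\mu(S\triangle T)\le1/(16m)$, and $N=\bigcap_z\operatorname{Stab}(Tz)$ has index $k$ with $m<k<2m$.*

*Proof.* Put $\bar\ell(g)=\mathbb E_z\ell_{Sz}(g)$ and $B=\{g:\bar\ell(g)\le r\}$. The set $B$ is symmetric and contains $e$. In the parallel case it is also invariant under conjugation.

Suppose the cell pair has $xx'^{-1}\notin B$ with probability at least $1/2$. Uncross it. Equation (3) and concavity of cosine on $[0,\pi/2]$ give (i). We may therefore assume
$$\Pr(xx'^{-1}\in B)>\tfrac12,\qquad\text{and hence}\qquad\mu(B)>\frac1{2m}=16r.\tag{6}$$

**Rounding to an invariant set.** Let $K=\langle B\rangle$, which is normal in the parallel case. Let $T$ be the union of the left $K$-cosets that lie more than half in $S$. Put $\Delta=S\triangle T$ and $\delta=\mu(\Delta)$. Then $\ell_S=\ell_\Delta$ on $K$, and $\Delta$ fills at most half of each left $K$-coset. We claim that $\delta\le2r$.

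Assume $\delta>0$. Set $i=\lceil2\delta/\mu(B)\rceil$ and $D=B^{3i-2}$. If $D\ne K$, take a shortest word in $B$ for an element of $K\setminus D$. Its prefixes $g$ of lengths $0,3,\dots,3(i-1)$ give disjoint sets $gB\subseteq D$. Thus either $D=K$ or $\mu(D)\ge i\mu(B)\ge2\delta$.

In both cases, $\mu(\Delta\cap yD)\le\mu(D)/2$ for every $y$. The average of $\ell_\Delta$ over $D$ is therefore at least $\delta/2$. This average equals that of $\bar\ell$, since conjugation by $z$ preserves $D$. Subadditivity now gives $\delta\le2(3i-2)r$.

If $i\ge2$, the definition of $i$ and (6) give $\delta>8(i-1)r\ge2(3i-2)r$, a contradiction. Hence $i=1$ and $\delta\le2r=1/(16m)$.

The subgroup $N$ contains $K$, so its index $k$ is less than $2m$. If $k>m$, we have (ii). Assume $k\le m$.

**The rounded set is neither empty nor full.** Put $w_j=\max_b\mu(C_j\cap Nb)$. Equations (5) and (6) give $\sum_jw_j>1/2$. Threshold a maximizing piece in each cell. By Lemma 4, applied to $Sz$ and $Tz$, the result is a right translate of $T$ with probability at least $\sum_j(w_j-\delta)\ge7/16$. Every such translate is settled.

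Since $1/m\le\mu(T)\le1-1/m$, we have $\phi(T)\ge2/m$. Thus $\phi(S)\le\phi(T)+\pi\delta\le1.1\,\phi(T)$, and
$$\mathbb EV(S')\le\phi(S)-\tfrac7{16}\phi(T)\le\tfrac23\phi(S)\le(1-\eta)\phi(S).$$

**The rounded set is empty or full.** If $\delta=0$, translation gives (i). Otherwise threshold each whole cell. Suppose $T=\varnothing$. On a cell of mass $w\ge1/(2m)$, we have $\mathbb E\mu(S')=\delta$ and, by Lemma 4, $\Pr(S'\ne\varnothing)\le\delta/w$.

The function $\psi(u)=\sin(\pi u)/u$ decreases on $(0,1]$. Jensen's inequality, conditional on $S'\ne\varnothing$, gives
$$\frac{\mathbb E\phi(S')}{\phi(S)}\le\frac{\psi(w)}{\psi(\delta)}\le\frac{\psi(1/(2m))}{\psi(1/(4m))}=\cos\frac\pi{4m}\le\cos\pi r.$$
These cells have total mass at least $1/2$, so (i) follows. If $T=G$, apply the same argument to $1-\mu(S')$. ∎

### A.4 The exact constant

In this subsection, $m\ge10^4$ and $m<k<2m$. We use pairing mass $\beta=2k^2/n^3\le8/n$.

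Lemma 2 allows this mass if $2(k/n)^3\le k-n+2$. That inequality holds at $k=n$ and $k=2n$, and hence between them by convexity. Since $k^2(1-\cos(\pi/k))$ increases with $k$,
$$\beta\Big(1-\cos\frac\pi k\Big)\ge\gamma.\tag{7}$$

**Lemma 6 (Perturbations do not slow the decay).** *Suppose $H=\operatorname{Stab}(T)$ has index $k$ and $\delta=\mu(S\triangle T)\le1/(16m)$. For every partition, some update of $S$ satisfies $\mathbb E\phi(S')\le\rho\,\phi(S)$.*

*Proof.* The sequential case of Lemma 3 gives $\ell_S(g)\ge1/k-\delta>r$ for $g\notin H$. Put $w_j=\max_b\mu(C_j\cap Hb)$. If $\sum_jw_j\le1/2$, uncross the cell pair. Equations (3) and (5) give the factor $1-\eta\le\rho$.

Otherwise, uncross mass $\beta$ as in Lemma 2. By (3) and (7), this reduces $\mathbb E\phi$ by a fraction of $\phi(S)$ that is at least
$$\beta\Big(1-\cos\pi\Big(\frac1k-\delta\Big)\Big)\ge\gamma-\frac{\beta\pi^2\delta}{k}\ge\gamma-\frac{4\pi^2\delta}{n^2}.$$
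Threshold what remains of the maximizing piece in each cell. The remaining masses $w_j'$ have sum $w\ge1/2-\beta\ge3/8$. Lemma 4 and Cauchy–Schwarz give a further fractional reduction of at least
$$3\delta\sum_jw_j'(w_j'-\delta)\ge3\delta w\Big(\frac wm-\delta\Big)\ge\frac\delta{3m}\ge\frac{4\pi^2\delta}{n^2}.$$
The two reductions use disjoint parts and sum to at least $\gamma$. ∎

**Proof of Theorem 1(a).** Stop when the set is settled or at time $t-1$. At every earlier step, Lemmas 5 and 6 with (1) supply an update that contracts $V$ by $\rho$ in expectation. Thus $\mathbb EV(S_\tau)\le\rho^{t-1}\pi/|G|$. Apply Lemma 1. ∎

**Proof of Theorem 1(b).** All partitions are now fixed in advance. From an unsettled set $S$, we construct a *round* of $d\in\{1,2,3\}$ steps that contracts $V$ by $\rho^d$. Apply Lemma 5, with uniform $z$, to the second upcoming partition.

*Alternative (i) holds.* Translate at the first step, which produces $Sz$. Use the lemma's update at the second. The factor is $1-\eta\le1-2\gamma\le\rho^2$.

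*Alternative (ii) holds and $\operatorname{Stab}(T)=N$.* Apply Lemma 6 at the first step. The factor is $\rho$.

*Alternative (ii) holds and $\kappa=[\operatorname{Stab}(T):N]\ge2$.* Here $\mu(S\triangle T)\le\kappa/(16k)$. For $g\notin N$, Lemma 3 gives
$$\mathbb E_z\big[1-\cos\pi\ell_{Sz}(g)\big]\ge\frac1\kappa\Big(1-\cos\frac{15\pi\kappa}{16k}\Big)\ge\frac12\Big(1-\cos\frac{15\pi}{8k}\Big)\ge1.7\Big(1-\cos\frac\pi k\Big).$$
The middle inequality holds because $(1-\cos u)/u$ increases on $(0,\pi/2]$. The last uses $k>10^4$.

Translate at the first step. At the second, uncross mass $\beta$ across distinct $N$-cosets. By (7), this gives a fractional reduction of at least $1.7\gamma$.

With probability $1-\beta$, the second step instead translates by some $x$. The pairing was chosen independently of $z$, so $zx$ is still uniform on this event. In that case, uncross mass $\beta$ in the same way at the third step. In the other case, translate at the third step. The total reduction is at least $(2-\beta)\,1.7\gamma\ge3\gamma$, and $1-3\gamma\le\rho^3$.

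Run rounds until the set is settled or the time is at least $t-3$. Then $\tau\le t-1$, and $\rho^{-i}V(S_i)$ is a supermartingale at the ends of rounds. Since $\tau\ge t-3$ whenever $V(S_\tau)>0$, we obtain $\mathbb EV(S_\tau)\le\rho^{t-3}\pi/|G|$. Apply Lemma 1. ∎

### A.5 The bound for every $m$

Use rounds of one step in the sequential case. In the parallel case, precede each such step by a translation. Under alternative (i) of Lemma 5, the fractional reduction is at least $\eta$.

Under alternative (ii), uncross mass $2/n$ across distinct $N$-cosets. Since $\kappa/k-\mu(S\triangle T)\ge\kappa r$, Lemma 3 gives a fractional reduction of at least
$$\frac2n\cdot\frac{1-\cos\pi\kappa r}{\kappa}\ge\frac{4\eta}{n}\ge\frac1{500m^3}.$$
At least $\lfloor(t-1)/2\rfloor$ rounds fit in the first $t-1$ steps. Lemma 1 completes the proof of Theorem 1. ∎

## B Models that attain the rate

**Proof of Theorem 2.** Let $\zeta=\exp(2\pi\mathrm i/n)$. Every subgroup of $\mathbb Z/n$ with index at most $m$ is nontrivial, so $\zeta^q$ averages to zero on each of its cosets. Thus, for any function $\Psi$ of the output with $|\Psi|=1$, the mean of $\zeta^q\overline\Psi$ vanishes under every coset response with uniform $q$. It follows that
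$$d_{\rm coset}\ge\tfrac12\big|\mathbb E\,\zeta^{q_t}\overline\Psi\big|.\tag{8}$$

For the parallel model, let $0$ and $1$ share a symbol and give every other letter its own. Output the record. Assign phase $\exp(\pi\mathrm i/n)$ to the shared symbol and phase $\zeta^x$ to the symbol of any other letter $x$. Let $\Psi$ be the product of the recorded phases. By independence,
$$\mathbb E\,\zeta^{q_t}\overline\Psi=\Big(1-\frac2n+\frac2n\cos\frac\pi n\Big)^t=\rho_m^t.$$
The same calculation with midpoint phases gives the rate $\cos(\pi/4)$ for the $\mathbb Z/4$ example in §3.

For the recurrent model, use the states $(\mathbb Z/n)\setminus\{1\}$ and start at $s_0=0$. Set $s_i=s_{i-1}+x_i$, replacing the value $1$ by $0$. Replacements occur independently with probability $1/n$, and $q_t-s_t$ counts them modulo $n$. With $\Psi=\zeta^{s_t}$, the modulus in (8) is
$$\Big|1-\frac1n+\frac\zeta n\Big|^t=\Big(1-\frac{4m}{n^2}\sin^2\frac\pi n\Big)^{t/2}.\qquad∎$$

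## C Proofs of the accuracy bounds

We again fix the seed. By (2), every choice of updates satisfies
$$A_t=\Pr(\hat q_t\in S_t)\le\Pr(S_t\ne\varnothing).\tag{9}$$

**Lemma 7 (Comparison with a lazy walk).** *Let $h\ge2$ and $0\le\theta\le1/2$. Let $Z_i$ be a nonnegative integer process that starts at $1$ and is absorbed at $0$. Whenever $0<Z_i<h$, suppose that, given the past, it stays fixed with probability $1-2\theta$. Otherwise it moves by a possibly random distance $d\ge1$ with an independent fair sign. Then $\Pr(Z_t>0)\le U_h(\theta,t)$. Equality holds if $d=1$ always and $h$ is absorbing.*

*Proof.* Set $u_i(0)=0$, $u_i(a)=1$ for $a\ge h$, and $u_0(a)=1$ for $a>0$. For $0<a<h$, define
$$u_{i+1}(a)=(1-2\theta)u_i(a)+\theta u_i(a-1)+\theta u_i(a+1).$$
The second differences of $u_i$ on $\{1,\dots,h-1\}$ obey the same recursion with zero boundary values, so they remain nonpositive. Since $u_i\le1$, the function $u_i$ is concave on all nonnegative integers.

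A symmetric step of size $d\ge1$ therefore gives no larger mean of $u_i$ than a step of size one. Hence $u_{t-i}(Z_i)$ is a supermartingale, and it is a martingale in the equality case. Finally, expanding $1-a/h$ in discrete sines gives
$$u_t(a)=\frac ah+\frac1h\sum_{j=1}^{h-1}\cot\frac{\pi j}{2h}\,\sin\frac{\pi ja}{h}\,\Big(1-4\theta\sin^2\frac{\pi j}{2h}\Big)^t.$$
At $a=1$, this is $U_h(\theta,t)$. ∎

### C.1 Proof of Theorem 3

If $0<|S|<h$, then $|\operatorname{Stab}(S)|\le|S|<h$, so the stabilizer has index greater than $m$. Uncross mass $2/n$ as in Lemma 2. Each pair gives two distinct translates, so $|S_i|$ satisfies Lemma 7 with $\theta=1/n$. Equation (9) proves the upper bound.

Now let $m=|G|-1$. Then $h$ is the least prime factor of $|G|$, and we choose $g$ of order $h$. Start with $b_0=e$. At step $i$, write $b_{i-1}x_i$, letting the values $e$ and $g$ share a symbol. Set $b_i=e$ if the shared symbol is written, and $b_i=b_{i-1}x_i$ otherwise. The record determines $b_i$, so this is a sequential model. Let $M_i$ count the shared symbols through step $i$, and predict $g^{\lfloor M_t/2\rfloor}b_t$.

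Uncross the two letters of the shared cell. Until $S_i$ is empty or equals $\langle g\rangle b_i$, it has the form
$$\{g^a,g^{a+1},\dots,g^{a'}\}\,b_i,\qquad a+a'=M_i.$$
Indeed, a union increases $a'$ by one and an intersection increases $a$ by one. Both terminal forms persist. Every nonempty $S_t$ thus contains the prediction, so (9) is an equality. The equality case of Lemma 7 also applies. ∎

### C.2 Proof of Theorem 4

**One block cannot preserve a large orbit.** Put $L=\lceil4m^2/p\rceil$. Fix a block of $L$ inputs, an initial model state, and a set $S$ with $0<|S|<h$. Its orbit $\Omega=\{Sg:g\in G\}$ has more than $m$ elements. Number positions within the block and put $\omega_i=Sx_1\cdots x_i$. We claim that any guess $\hat\omega(s_L)$ for $\omega_L$ is wrong with probability at least $1/4$.

Let $\Omega_i$ consist of the values of $\omega_i$ that have conditional probability above $1/2$ given some value of $s_i$. This set is deterministic and has at most $m$ elements. Write $\Pi=\Pr(\omega_i\in\Omega_i\text{ for all }i\le L)$.

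Let $\mathcal E$ be the error event. The fields $\mathcal F_i=\sigma(s_i,x_{i+1},\dots,x_L)$ decrease with $i$. By Doob's maximal inequality, with probability at least $1-2\Pr(\mathcal E)$ we have $\Pr(\mathcal E\mid\mathcal F_i)<1/2$ for all $0\le i\le L$.

On this event the guess is correct, since $\mathcal E\in\mathcal F_0$. Correctness means that $\omega_i$ equals the $\mathcal F_i$-measurable point $\hat\omega(s_L)(x_{i+1}\cdots x_L)^{-1}$. The law of $\omega_i$ given $\mathcal F_i$ depends only on $s_i$, so that point lies in $\Omega_i$. Therefore
$$1-2\Pr(\mathcal E)\le\Pi.$$

To bound $\Pi$, run a set process in $\Omega$ from $Y_0=\{S\}$. If $Y_{i-1}$ is nonempty, it is a proper subset of $\Omega$, so some letter $g$ moves it. Uncross $e$ and $g$ with mass $p$ each, translate using the rest of the input law, and intersect the result with $\Omega_i$. The induction behind (2) gives $\Pi=\mathbb E|Y_L|\le m\Pr(Y_L\ne\varnothing)$.

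The function $a(4m-a)$ increases on $[0,2m]$. Its value at $a=|Y_i|$ falls in expectation by at least $2p$ per step while the set is nonempty. Hence $2pL\Pr(Y_L\ne\varnothing)\le4m$. This gives $\Pi\le2m^2/(pL)\le1/2$ and proves the claim.

**The upper bound.** Treat each block as one update, whose cells are the sets of words leading to the same final state. Equations (2) and (9) hold with the word law in place of $\mu$ and the current state in place of the record.

Divide each cell into classes according to $\omega_L$. By the claim, the largest classes of the cells have total mass at most $3/4$. Equation (4) therefore lets us uncross mass $1/4$ across distinct translates of $S$. Translate during any incomplete final block. Lemma 7 gives $A_t\le U_h(1/8,\nu)$. Since $\sin(\pi j/2h)\ge j/h$,
$$U_h(1/8,\nu)-\frac1h\le\frac2h\sum_{j\ge1}e^{-\nu j^2/(2h^2)}\le\frac2h\,e^{-\nu/(4h^2)}\int_0^\infty e^{-\nu u^2/(4h^2)}\,du=2\sqrt{\frac\pi\nu}\,e^{-\nu/(4h^2)}.$$

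**The lower bound.** Let $X\sim\operatorname{Bin}(t,1/2)$ be the integer sum of the inputs, so $s_t=X\bmod m$ and $q_t=X\bmod h$. Take $m$ consecutive integers nearest $t/2$. Since $m\le\sqrt t$, Stirling's formula gives each of them probability at least $c_0/\sqrt t$, for an absolute $c_0>0$. The counter distinguishes them, so $A_t\ge c_0m/\sqrt t$. This proves the bound with $c=c_0/2$ whenever $1/h\le c_0m/(2\sqrt t)$.

Otherwise, use the Chinese remainder theorem to write $\exp(2\pi\mathrm iX/(mh))=\chi(q_t)\chi'(s_t)$, where $\chi,\chi'$ are characters and $\chi$ is nontrivial. Put $P_s(q)=\Pr(s_t=s,\,q_t=q)$. Since $\chi$ sums to zero, the best readout satisfies
$$hA_t-1=\sum_{s,q}\Big(\max_{q'}P_s(q')-P_s(q)\Big)\ge\sum_s\Big|\sum_qP_s(q)\chi(q)\Big|\ge\cos^t\frac{\pi}{mh}.$$
Now use $1/h>c_0m/(2\sqrt t)$ and $\cos u\ge e^{-u^2}$ for $0\le u\le\pi/6$. ∎
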